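# A Kernel Density Estimator That Is Its Own Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Srihera and Stute (2011) use a rescaled density estimate as the kernel of a second estimate. We study the fixed point of this adjustment, a self-similar measure determined by the sample and a bandwidth $a$. Let the true density $f$ have a finite mean. We show that the fixed point is $L^1$ consistent if and only if $a\to0$, $na\to\infty$ and $\int f_a\log^+f_a=o(\log na)$, where $f_a$ is $f$ averaged over bins of width $a$. When $na\to\lambda\in(1,\infty)$ there is a Kesten–Stigum dichotomy. If $\int f\log^+f<\infty$, the values of the estimator follow the martingale limit of a branching process. Otherwise the estimator is asymptotically singular to $f$. In both cases the length of its support converges in probability to the positive root of $\ell=\int(1-e^{-\lambda\ell f})$. For smooth $f$ with finite variance, the centered estimator has the same first order MISE as the estimator whose kernel is the true centered density.

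*Key words:* Kernel density estimator, self-similar measure, entropy, branching process

## 1. Introduction and Main Results

The estimator of Rosenblatt (1956) and Parzen (1962) turns an independent sample $X_1,\dots,X_n$ from a density $f$ into

$$f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),$$

where $K$ is a probability density and $h=h_n>0$. Its $L^1$ consistency is completely understood. By Devroye (1983), for any densities $K$ and $f$,

$$\int|f_n-f|\to0\ \text{ in probability}\iff h\to0\ \text{ and }\ nh\to\infty.\tag{1.1}$$

Srihera and Stute (2011) proposed taking the kernel from the location-scale family of $f$, and estimating it by $f_n$. Before diagonal terms are deleted, their estimator is $Tf_n$, where

$$Tg(x)=\frac1{na}\sum_{i=1}^ng\Big(\frac{x-X_i}{a}+\theta\Big)\tag{1.2}$$

and $a$ is their ratio $h/\sigma$. The new estimate can again serve as a kernel, and so on, until the estimator coincides with its own kernel. At that point $K$ has disappeared, and with it the only smooth ingredient of the construction. We ask whether the result still estimates $f$.

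Let $0<a=a_n<1$ be nonrandom, and take $\theta=0$ for the moment. Let $I_0,I_1,\dots$ be independent, uniform on $\{1,\dots,n\}$ and independent of the sample. Given the sample, $T$ maps the law of a variable $Z$ to the law of $X_{I_0}+aZ$. Hence, from any starting kernel, the iterates converge weakly to the unique fixed point

$$\mu_n=\text{the law, given the sample, of }\ Y=\sum_{k\ge0}a^kX_{I_k}.\tag{1.3}$$

This is a self-similar measure in the sense of Hutchinson (1981), with the data as translations. Its support $C_n$ is compact and satisfies $C_n=\bigcup_i(X_i+aC_n)$. We write $\hat f_n$ for the density of $\mu_n$ when there is one. Another value of $\theta$ merely shifts $\mu_n$ by $-a\theta/(1-a)$. We return to this in Section 2.

The closest statistical work is by Benson et al. (2020). They iterate such an adjustment numerically, with local bandwidths and a restandardized kernel, and assess it by simulation. We know of no large sample theory for its limit. The self-consistent estimator of Bernacchia and Pigolotti (2011) is a different fixed point: its kernel is the one which would be MISE optimal if the estimate were the truth.

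For fixed $n$, measures of the form (1.3) are well studied. If $na<1$, then $C_n$ is a null set. If $na>1$ and $a<1/2$, then $\mu_n$ is absolutely continuous for almost all translations; see Jordan, Pollicott and Simon (2007). If moreover $na^2>1$, then $C_n$ almost always has interior points; see Feng and Feng (2022). These results do not say how far $\mu_n$ is from $f$, or how long $C_n$ is. Dekking et al. (2023) use branching processes for self-similar sets which receive fresh randomness at every stage. In (1.3), by contrast, the same $n$ numbers are used at all scales.

Let $X$ have density $f$. Our only standing assumption is

(A): $\mathbb E|X|<\infty$.

We write $\|\cdot\|$ for the total variation norm, which is the $L^1$ norm on densities, and $|B|$ for the Lebesgue measure of a set $B$. Put

$$D_n=\tfrac12\|\mu_n-f\|=\sup_B\Big|\mu_n(B)-\int_Bf\Big|.$$

Let $f_a$ be obtained by averaging $f$ over each of the cells $[ja,(j+1)a)$, $j\in\mathbb Z$, and set

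$$H(a)=\int f_a\log^+f_a=\mathbb E\log^+f_a(X).$$

By Jensen's inequality, $H(a)\le\int f\log^+f$. By Fatou's lemma, $H(a)$ tends to this possibly infinite integral as $a\to0$.

**Theorem 1.1.** *Under (A), $D_n\to0$ in probability if and only if*

$$a\to0,\qquad na\to\infty\qquad\text{and}\qquad\frac{H(a)}{\log(na)}\to0.\tag{1.4}$$

*More precisely, if $a\to0$, $na\to\infty$ and $H(a)/\log(na)\to c\in[0,\infty]$, then*

$$1-e^{-c}\le\liminf\mathbb ED_n\le\limsup\mathbb ED_n\le c.\tag{1.5}$$

**Corollary 1.2.** *(i) Let $f$ satisfy (A). The estimator is consistent for all sequences with $a\to0$ and $na\to\infty$ if and only if $\int f\log^+f<\infty$.*

*(ii) A sequence $(a_n)$ gives consistency for all $f$ satisfying (A) if and only if $a_n\to0$ and, for some $\delta>0$, $na_n\ge n^\delta$ for all large $n$.*

The third condition in (1.4) cannot be seen after finitely many adjustments. Indeed, $T$ does not increase $\|\cdot\|$, so

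$$\|T^mK-f\|\le\|TK-f\|+(m-1)\|Tf-f\|,$$

and (1.1) applies to both terms.

The source of the entropy condition becomes visible when $na\to\lambda\in(0,\infty)$. Define

$$\Lambda(s)=\lambda\int\big(1-e^{-sf(y)}\big)dy,\qquad s\ge0.$$

This function is increasing and strictly concave, with $\Lambda(0)=0$, $\Lambda'(0)=\lambda$ and $\Lambda(s)=o(s)$ at infinity. Write its largest fixed point as $\lambda\ell$. Thus $\ell$ is the largest root of

$$\ell=\int\big(1-e^{-\lambda\ell f(y)}\big)dy,\tag{1.6}$$

and $\ell>0$ if and only if $\lambda>1$. For every $s>0$, the iterates $\Lambda^{\circ m}(s)$ tend to $\lambda\ell$.

Since $\Lambda(s)\le\lambda s$, the functions $\psi_m(u)=\Lambda^{\circ m}(u/\lambda^m)$ decrease to a limit $\psi$, with $\psi(u)\le u$ and $\psi(\lambda u)=\Lambda(\psi(u))$. Now $\Lambda$ is the Laplace exponent of a subordinator. Hence so are the $\psi_m$ and, by the continuity theorem, so is $\psi$. Let $S$ be the subordinator with

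$$\mathbb Ee^{-uS(t)}=e^{-t\psi(u)}.$$

Then $S(t)$ has the law of the martingale limit of a continuous state branching process (Jiřina, 1958) with offspring exponent $\Lambda$, started at $t$.

**Theorem 1.3.** *Under (A), let $na\to\lambda\in(1,\infty)$.*

*(i) If $\int f\log^+f<\infty$, then $\mathbb ES(t)=t$. For every $u\ge0$ and every bounded measurable $q$,*

$$\int q(x)\big(1-e^{-u\hat f_n(x)}\big)dx\to\int q(x)\,\mathbb E\big(1-e^{-uS(f(x))}\big)dx\tag{1.7}$$

*in probability. Moreover, $D_n\to\int\mathbb E\big(f(x)-S(f(x))\big)^+dx\in(0,1)$ in probability.*

*(ii) If $\int f\log^+f=\infty$, then $D_n\to1$ in probability.*

Relation (1.7) says that the values of $\hat f_n$ near $x$ are distributed like $S(f(x))$. Finiteness of $\int f\log^+f$ is exactly the $x\log x$ condition of Kesten and Stigum (1966) for this branching process. The length of the support obeys a limit law without any entropy condition.

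**Theorem 1.4.** *Under (A), if $na\to\lambda\in(0,\infty)$, then $|C_n|\to\ell$ in probability, where $\ell$ is the largest root of (1.6).*

## 2. Choice of the Smoothing Parameter

For smooth densities, the location parameter in (1.2) should remove the first order bias. We therefore let $\hat f_n(\cdot,\theta)$ be the density of the fixed point for general $\theta$, that is, the conditional density of

$$\theta+\sum_{k\ge0}a^k(X_{I_k}-\theta).$$

We use the assumption

(B): $\mathbb EX^2<\infty$, and $f$ and its weak derivatives $f'$, $f''$ are square integrable.

**Theorem 2.1.** *Under (B), let $a\to0$ and $na\to\infty$. If $\theta$ is $\mathbb EX$ or the sample mean $\bar X$, then*

$$\mathbb E\int\big(\hat f_n(x,\theta)-f(x)\big)^2dx\sim\frac{a^4}{4}(\operatorname{Var}X)^2\int(f'')^2+\frac1{na}\int f^2.\tag{2.1}$$

The right side is the classical expansion for the unavailable kernel $f(\cdot+\mathbb EX)$. It is also the integral of the pointwise expansion which Srihera and Stute (2011) found for one adjustment. So, to first order, nothing is lost by dispensing with $K$ and $h$. The minimum is attained at

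$$a^5=\frac{\int f^2}{n(\operatorname{Var}X)^2\int(f'')^2},$$

which depends only on the shape of $f$. For normal data it gives $a=(4/(3n))^{1/5}$.

In particular, the choice $a=n^{-1/5}$, $\theta=\bar X$ gives an affine equivariant bona fide estimator which needs neither a kernel nor an estimate of scale. Under (B) its MISE is of order $n^{-4/5}$. Under (A) alone it is $L^1$ consistent. This follows from Corollary 1.2, because the shift $a\bar X/(1-a)$ tends to zero and translation is continuous in $L^1$.

## 3. Two Examples

First let $f$ be uniform on $[0,1]$ and $na\to\lambda$. Then $\Lambda(s)=\lambda(1-e^{-s})$, and $S(1)$ is the martingale limit of a Galton–Watson process with Poisson($\lambda$) offspring. Equation (1.6) becomes

$$\ell=1-e^{-\lambda\ell}.$$

Thus the length of a self-similar set with $n$ uniform translations and ratio $\lambda/n$ tends to the survival probability of this process. The same number is the limiting fraction of vertices in the largest component of the random graph $G(n,\lambda/n)$. Table 1 compares it with the limiting length $1-e^{-\lambda}$ of the support of $Tf$.

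Table 1: Limiting length of the support for uniform data

| $\lambda$ | 1 | 1.25 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|
| $Tf$ | 0.632 | 0.713 | 0.777 | 0.865 | 0.950 |
| $\mu_n$ | 0 | 0.371 | 0.583 | 0.797 | 0.940 |

Next let $f(x)=1/(x\log^2x)$ on $(0,1/e)$. The first and last cells contribute $O(1)$ to $H(a)$. On each of the other cells, $f$ varies by a bounded factor. Hence

$$H(a)=\int_a^{1/e}f\log f+O(1)=\log\log(1/a)+O(1).$$

For $a=(\log n)^\beta/n$ with $\beta>0$, every classical kernel estimator is consistent. For the fixed point, (1.5) holds with $c=1/\beta$. It is therefore inconsistent, however large $\beta$ may be.

## 4. Lemmas and Proofs

Put $\lambda_n=na$, and let $F_n$ be the empirical measure. Whenever $a\to0$ we assume $a\le1/3$, so that $\sum_{k\ge0}a^k\le3/2$. The Fourier transform of a finite signed measure $\rho$ is denoted by $\varphi_\rho$. We write $\|\rho\|_2$ for the $L^2$ norm of its density, and set $\|\rho\|_2=\infty$ if it has none. All arguments apply along arbitrary sequences of pairs $(n,a)$ with $n\to\infty$.

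The main task is to compare the fixed point with a finite iterate, uniformly in large $n$.

**Lemma 4.1.** *Assume (A) and $a\to0$.*

*(i) If $\lambda_n\to\infty$ and $H(a)/\log\lambda_n\to c$, then $\limsup_n\mathbb E\|\mu_n-Tf\|\le2c$.*

*(ii) If $\lambda_n\to\lambda\in(1,\infty)$ and $\int f\log^+f<\infty$, then $\delta_m:=\limsup_n\mathbb E\|\mu_n-T^mf\|$ tends to zero as $m\to\infty$.*

We shall deduce this from Lemmas 4.2–4.4. The sample will be split into one large class with a bounded density and many well separated classes. The large class is handled by a second moment argument of transversality type, as in Peres and Solomyak (1996). We then condition on the class visited at each scale. Such disintegrations of self-similar measures are due to Galicer et al. (2016). Here the classes depend on the data, and $H(a)$ measures the cost of conditioning on them.

**Lemma 4.2.** *Let $a\le1/3$, and let $G=\{U_1,\dots,U_N\}$ consist of $N\ge2$ independent points with density $g\le M$. Let $\Gamma_0,\Gamma_1,\dots$ be a prescribed sequence in which each term is either $G$ or a nonempty, nonrandom finite set. If nonrandom sets occur, assume that $g$ vanishes outside $[-L,L]$, and that each nonrandom set has diameter at most $2L$ and mutual distances greater than $3La$. Let $\nu$ be the law, given $G$, of $\sum a^k\xi_k$, where the $\xi_k$ are independent and uniform on $\Gamma_k$. Then*

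$$\mathbb E\|\nu\|_2^2\le2M\sum_{k\ge0}w_k,\qquad w_k=\prod_{j<k}\frac1{a\,\#\Gamma_j}.$$

*Proof.* Let $\nu_d$ be the conditional law of $\sum_{k<d}a^k\xi_k+a^dZ$, where $Z$ is independent with density $g$. Its density is the average, over all words $\xi\in\Gamma_0\times\dots\times\Gamma_{d-1}$, of

$$g_\xi(x)=a^{-d}g\Big(a^{-d}\Big(x-\sum_{k<d}a^k\xi_k\Big)\Big).$$

We have $\int g_\xi g_{\xi'}=p(\Delta)$, where $\Delta=\sum_{k<d}a^k(\xi_k-\xi_k')$ and $p\le Ma^{-d}$ is the density of the difference of two independent copies of $a^dZ$. So pairs of equal words contribute at most $Mw_d$ to $\|\nu_d\|_2^2$.

The proportion of pairs which first differ at place $k$ is at most $a^kw_k$. If $\Gamma_k$ is nonrandom, then $g_\xi g_{\xi'}=0$. Indeed, $a^k|\xi_k-\xi'_k|>3La^{k+1}$, while all later terms, including $a^dZ$, vary in total by at most $3La^{k+1}$.

If $\Gamma_k=G$ and $\xi_k=U_i$, then the coefficient of $U_i$ in $\Delta$ is at least $a^k(1-a/(1-a))\ge a^k/2$. Hence $\Delta$ has a density bounded by $2Ma^{-k}$, and $\mathbb Ep(\Delta)\le2Ma^{-k}$.

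Summation gives $\mathbb E\|\nu_d\|_2^2\le2M\sum_{k\le d}w_k$. Finally, $\nu_d\to\nu$ weakly and $\|\cdot\|_2$ is lower semicontinuous under weak convergence. Fatou's lemma completes the proof. $\square$

Taking $g$ normal and all $\Gamma_k=G$, we recover the known fact that for $a\le1/3$ and $na>1$ the measure $\mu_n$ has a density for Lebesgue almost every sample. So $\hat f_n$ exists almost surely, whatever $f$ is.

Let $T_G$ be the operator (1.2), with $\theta=0$, built from the points of $G$.

**Lemma 4.3.** *In the setting of Lemma 4.2, let $\sum w_k<\infty$ and $\rho=T_G^j(\nu-g)$, where $j\ge0$. Then, for every $\tau>0$,*

$$\mathbb E\|T_G\rho\|_2^2\le\frac{\mathbb E\|\rho\|_2^2}{Na}+2\int_{|t|>\tau/2}|\varphi_g|^2+a\tau^2\,\mathbb E\int|x|\,|\rho|(dx).$$

*Proof.* Since $T_G$ has norm at most $a^{-1/2}$ on $L^2$, we have $\mathbb E\|\rho\|_2^2<\infty$. Also, $\rho$ is a symmetric function of $U_1,\dots,U_N$. Plancherel's identity therefore gives

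$$\mathbb E\|T_G\rho\|_2^2=\frac{\mathbb E\|\rho\|_2^2}{Na}+\frac{N-1}{2\pi N}\int\mathbb E\Big[e^{\mathrm it(U_1-U_2)}|\varphi_\rho(at)|^2\Big]dt.$$

As $\rho$ is a difference of two probability measures, $|\varphi_\rho(at)|^2\le2a|t|\int|x|\,|\rho|(dx)$. This takes care of $|t|\le\tau$.

Each of these two measures is the conditional law of a variable $b+\sum c_iU_i$, where $(b,c_1,\dots,c_N)$ is independent of $G$ and $0\le c_i\le3/2$. Expand $|\varphi_\rho(at)|^2$ into four terms and condition on the coefficients. By independence of the $U_i$, each resulting expectation is bounded in modulus by $|\varphi_g(u_1t)\varphi_g(u_2t)|$, with $u_1,u_2\in[1/2,3/2]$ not depending on $t$. By the Cauchy–Schwarz inequality,

$$\int_{|t|>\tau}|\varphi_g(u_1t)\varphi_g(u_2t)|\,dt\le2\int_{|t|>\tau/2}|\varphi_g|^2.\tag{4.1}$$

Since $8/(2\pi)<2$, the lemma follows. $\square$

We now split the sample. Fix an integer $L\ge1$ and put

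$$B=\{x:|x|\le L,\ f(x)\le L\},\qquad\varepsilon=\mathbb P(X\notin B),\qquad g=\frac{f1_B}{1-\varepsilon},\qquad Q=3L+1.$$

We take $L$ so large that $\varepsilon\le1/2$. Then $g\le2L$. Observations in $B$ receive the label "good" and form the class $G$. Every other observation $X_i$ is called bad and receives the label

$$\big(\lfloor X_i\rfloor,\ \lfloor X_i/a\rfloor\bmod Q,\ r_i\big),$$

where $r_i$ is the number of bad $X_j$, $j\le i$, in the cell of $X_i$. Observations with the same label form a class.

A bad class has diameter at most $1$. Its points lie in different cells whose indices are congruent modulo $Q$, so their distances exceed $3La$. Let $n_i$ be the size of the class of $X_i$. The entropy of the partition is

$$\mathcal E=\frac1n\sum_{i=1}^n\log\frac n{n_i}.$$

**Lemma 4.4.** *If $\lambda_n\ge1$ and $0<\eta<1$, then*

$$\mathbb E\mathcal E\le\gamma+(1+\eta)\Big\{\varepsilon\log(2\lambda_n)+\mathbb E\big[\log^+f_a(X);X\notin B\big]\Big\},$$

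*where*

$$\gamma=-(1-\varepsilon)\log(1-\varepsilon)+\varepsilon\log\frac{6Q}{\eta\varepsilon}+2\,\mathbb E\big[\log(2+|X|);X\notin B\big]$$

*does not depend on $n$, and is read as $0$ if $\varepsilon=0$.*

*Proof.* Give the good label the weight $1-\varepsilon$, and give the label $(z,s,r)$ the weight

$$\frac{\varepsilon\eta}{6Q(1+|z|)^2r^{1+\eta}}.$$

The weights sum to at most one. By Gibbs' inequality, $\mathcal E$ is at most the sample average of minus the logarithm of the weight of the label. Take expectations, and note that by Jensen's inequality, for bad $X_i$,

$$\mathbb E[\log r_i\mid X_i]\le\log\big(1+\lambda_nf_a(X_i)\big)\le\log(2\lambda_n)+\log^+f_a(X_i).\qquad\square$$

*Proof of Lemma 4.1.* Let $\lambda=\lim\lambda_n\in(1,\infty]$. Fix $m\ge1$, $\eta\in(0,1)$ and $L$ so large that $1-\varepsilon>\lambda^{-1/2}$. Let $\Gamma_k$ be the class of $X_{I_k}$, and put $\zeta_k=\log(n/\#\Gamma_k)$. Given the sample, the $\zeta_k$ are i.i.d. and nonnegative, with mean $\mathcal E$. Let $A$ be the event that

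$$\Gamma_0=\dots=\Gamma_{m-1}=G,\qquad a\,\#G\ge\lambda_n^{1/2},\qquad\sup_{k\ge1}\frac1k\sum_{j=m}^{m+k-1}\zeta_j\le(1-\eta)\log\lambda_n.$$

By the law of large numbers and the maximal inequality for averages of i.i.d. variables,

$$\mathbb P(A^c)\le m\varepsilon+\frac{\mathbb E\mathcal E}{(1-\eta)\log\lambda_n}+o(1).\tag{4.2}$$

Let $\nu^*$ and $\nu$ be the laws of $Y$ and of $\sum_{k\ge0}a^kX_{I_{m+k}}$, respectively, given the sample and all $\Gamma_k$. Then $\mu_n$ is the conditional mean of $\nu^*$ given the sample. Hence

$$\mathbb E\|\mu_n-T^mf\|\le\mathbb E\|\nu^*-T^mf\|.\tag{4.3}$$

On $A$ we have $\nu^*=T_G^m\nu$.

Let $\mathcal F$ be generated by the set of good indices, the values of the bad observations, and the labels of all $X_{I_k}$. Then $A\in\mathcal F$, and given $\mathcal F$ the good observations are independent with density $g$. So Lemmas 4.2 and 4.3 apply conditionally on $\mathcal F$ to the sequence $\Gamma_m,\Gamma_{m+1},\dots$. On $A$,

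$$w_k=\lambda_n^{-k}\exp\Big(\sum_{j=m}^{m+k-1}\zeta_j\Big)\le\lambda_n^{-\eta k}.$$

Since $\|\nu-g\|_2^2\le\|\nu\|_2^2+2L$, Lemma 4.2 yields

$$\mathbb E\big[\|\nu-g\|_2^2;A\big]\le\frac{6L}{1-\lambda_n^{-\eta}}.$$

Now apply Lemma 4.3 for $j=0,\dots,m-1$. The first moments which occur have bounded expectations over $A$, because the good points lie in $[-L,L]$ and $\mathbb E\int|x|\,\nu(dx)\le\frac32\mathbb E|X|$. Letting first $n\to\infty$ and then $\tau\to\infty$, we obtain

$$\limsup_n\mathbb E\big[\|\nu^*-T_G^mg\|_2^2;A\big]\le\frac{6L\lambda^{-m/2}}{1-\lambda^{-\eta}}.\tag{4.4}$$

The right side is zero if $\lambda=\infty$.

The density $T_G^mg$ vanishes outside an interval of length $3L$. Thus, on $A$,

$$\tfrac12\|\nu^*-T_G^mg\|=\int(T_G^mg-\nu^*)^+\le\sqrt{3L}\,\|\nu^*-T_G^mg\|_2.$$

Moreover, $\|g-f\|=2\varepsilon$, and $T_G-T$ has norm at most $2(1-\#G/n)$ on $L^1$. Hence $\frac12\mathbb E[\|T_G^mg-T^mf\|;A]\le(m+1)\varepsilon$. Together with (4.2)–(4.4), this gives

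$$\limsup_n\tfrac12\mathbb E\|\mu_n-T^mf\|\le(2m+1)\varepsilon+\limsup_n\frac{\mathbb E\mathcal E}{(1-\eta)\log\lambda_n}+\frac{5L\lambda^{-m/4}}{\sqrt{1-\lambda^{-\eta}}}.\tag{4.5}$$

For (i), take $m=1$. By Lemma 4.4, the right side of (4.5) is at most $3\varepsilon+\frac{1+\eta}{1-\eta}(\varepsilon+c)$. Let $L\to\infty$ and $\eta\to0$.

For (ii), take $\eta=1/2$ and $m=\lceil8\log L/\log\lambda\rceil$, and let $L\to\infty$. The last term of (4.5) is $O(1/L)$. Since $|X|$ and $\log^+f(X)$ are integrable, $\varepsilon\log L\to0$. Hence $m\varepsilon\to0$ and $\gamma\to0$. Finally, $f\log^+f_a\le f\log^+f+(f_a-f)^+$ and $f_a\to f$ in $L^1$, so that

$$\limsup_n\mathbb E[\log^+f_a(X);X\notin B]\le\mathbb E[\log^+f(X);X\notin B].$$

This also tends to zero as $L\to\infty$. Therefore $\inf_m\delta_m=0$. The sequence $\delta_m$ is nonincreasing because $T\mu_n=\mu_n$, and (ii) follows. $\square$

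The lower bound follows one typical sequence $X_{I_0},X_{I_1},\dots$ until it meets a high peak of $f_a$. The idea is that of the spine proof of the Kesten–Stigum theorem by Lyons, Pemantle and Peres (1995).

**Lemma 4.5.** *Assume (A), $a\to0$, $\lambda_n\ge1$ and $H(a)/\log(2\lambda_n)\to c\in[0,\infty]$. If $\lambda_n\to\infty$ or $c=\infty$, then $\liminf\mathbb ED_n\ge1-e^{-c}$.*

*Proof.* Fix $b,R>1$, and let $A_k=\{f_a>b(2\lambda_n)^k\}$ for $k\ge0$. This is a union of cells, with $|A_k|\le b^{-1}(2\lambda_n)^{-k}$. So $A_k'=A_k+[-aR,aR]$ has length at most $(2R+1)|A_k|$. The random set

$$E_n=\bigcup_{k\ge0}\ \bigcup_{i_0,\dots,i_{k-1}}\Big(\sum_{j<k}a^jX_{i_j}+a^kA_k'\Big)$$

therefore satisfies $|E_n|\le\sum_k\lambda_n^k|A_k'|\le2(2R+1)/b$.

Condition on the sample, and let $\kappa$ be the first $k$ with $X_{I_k}\in A_k$. The probability of $\kappa=\infty$ is

$$\prod_k\big(1-F_n(A_k)\big)\le e^{-V_n},\qquad V_n=\sum_kF_n(A_k).$$

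On $\{\kappa<\infty\}$, the remainder $\sum_{j\ge0}a^jX_{I_{\kappa+1+j}}$ has law $\mu_n$. If it lies in $[-R,R]$, then $Y\in E_n$. Hence

$$D_n\ge\mu_n(E_n)-\int_{E_n}f\ge1-e^{-V_n}-\mu_n(|x|>R)-\sup_{|E|\le2(2R+1)/b}\int_Ef.$$

Now $V_n$ is the sample mean of the function

$$\sum_k1_{A_k}=\Big\lceil\frac{\log^+(f_a/b)}{\log(2\lambda_n)}\Big\rceil.$$

This function is $O(\log n)$, since $f_a\le1/a\le n$. Thus $\operatorname{Var}V_n\to0$, while

$$\mathbb EV_n\ge\frac{H(a)-\log b}{\log(2\lambda_n)}\to c.$$

So $\limsup\mathbb Ee^{-V_n}\le e^{-c}$. Also $\mathbb E\mu_n(|x|>R)\le3\mathbb E|X|/(2R)$. Let $n$, $b$ and $R$ tend to infinity, in this order. $\square$

*Proof of Theorem 1.1.* Note that $Tf$ is a classical kernel estimator, with kernel $f$ and bandwidth $a$. So (1.5) follows from (1.1), Lemma 4.1(i) and Lemma 4.5. In particular, (1.4) is sufficient.

Conversely, let $D_n\to0$ in probability. Since $T\mu_n=\mu_n$,

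$$\|Tf-f\|\le\|Tf-T\mu_n\|+\|\mu_n-f\|\le4D_n.$$

By (1.1), $a\to0$ and $na\to\infty$. The lower bound in (1.5), applied to subsequences, shows that $H(a)/\log(na)$ has no limit point other than zero. $\square$

*Proof of Corollary 1.2.* (i) If the integral is finite, then $H$ is bounded and Theorem 1.1 applies. Otherwise $u_n=\inf\{H(a):a\le n^{-1/2}\}\to\infty$. The choice $\lambda_n=\min(\sqrt n,1+u_n)$ then satisfies the first two conditions in (1.4) and violates the third.

(ii) For $b>1$ we have $|\{f_a>b\}|\le1/b$ and

$$H(a)\le\log b+\log(1/a)\int_{\{f_a>b\}}f.$$

Hence $H(a)=o(\log(1/a))$ for every $f$. If $\lambda_n\ge n^\delta$, then $\log(1/a)\le\delta^{-1}\log\lambda_n$. This proves sufficiency.

For necessity we may assume $a_n\to0$ and $\lambda_n\to\infty$. Suppose $\liminf\log\lambda_n/\log n=0$. Choose $n_1<n_2<\dots$ with $\log(1/a_{n_j})\ge8^j\log\lambda_{n_j}\ge8^j$, and put

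$$f=\sum_{j\ge1}2^{-j}a_{n_j}^{-1}1_{[0,a_{n_j})}.$$

This is a density on $[0,1]$. The first cell alone gives $H(a_{n_j})\ge2^{-j}(8^j-j)\log\lambda_{n_j}$, so (1.4) fails. $\square$

We turn to bounded $\lambda_n$. For an arbitrary density $g$, put

$$\psi_1^g(u)=\lambda\int\big(1-e^{-ug(y)/\lambda}\big)dy,\qquad\psi^g_{m+1}(u)=\Lambda\big(\psi_m^g(u/\lambda)\big).$$

Then $\psi_m^f=\psi_m$.

**Lemma 4.6.** *Let $\lambda_n\to\lambda\in(0,\infty)$. For every density $g$, all $m\ge1$, $u\ge0$ and every bounded measurable $q$,*

$$\int q\big(1-e^{-uT^mg}\big)\to\int q\big(1-e^{-f\psi_m^g(u)}\big)\quad\text{in probability.}$$

*Proof.* Replace $f,g$ by densities $\tilde f,\tilde g$, and couple the samples so that $\mathbb P(X_i\ne\tilde X_i)=\frac12\|f-\tilde f\|$. In mean, the left side changes by at most

$$u\sup|q|\,\big(m\|f-\tilde f\|+\|g-\tilde g\|\big).$$

The right side is continuous in $(f,g)\in L^1\times L^1$, by induction on $m$. So we may assume that $f$ and $g$ are continuous and vanish outside $[-L,L]$. All $T^kg$ then vanish outside $J=[-2L,2L]$.

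We may also replace the sample by a Poisson process $\Pi$ with intensity $nf$, keeping the factor $1/(na)$. Indeed, this changes $T$ by an operator whose norm on $L^1$ is $O_{\mathbb P}(n^{-1/2})$.

Call $z\in J$ a child of $y$ if $y-az\in\Pi$. Then $T^mg(x)$ is $\lambda_n^{-m}$ times the sum of $g$ over the $m$th generation of descendants of $x$. The children of $y$ are determined by the points of $\Pi$ in the window $y-aJ$.

Explore $m$ generations from two distinct points $x,x'\in J$, one particle at a time. Suppose the window of the current particle $y$ is disjoint from all earlier windows. Then, given the past, its children form a Poisson process on $J$ with intensity $\lambda_nf(y-az)$. This intensity tends to $\lambda f(y)$, uniformly in $y$ and $z\in J$.

Compare this with two independent branching processes, started at $x$ and $x'$, in which a particle at $y$ has a Poisson process of children on $J$ with constant intensity $\lambda f(y)$. Up to generation $m$ they almost surely have finitely many particles, at distinct positions. Given $\delta>0$, there is thus a $k_0$ such that, for all large $n$, with probability at least $1-\delta$ there are at most $k_0$ particles and their windows are disjoint. As long as the windows are disjoint, each step of the two explorations can be coupled with failure probability $o(1)$. So the explorations can be made to coincide with probability tending to one.

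It follows that $(T^mg(x),T^mg(x'))$ converges in law to a pair of independent variables $(W_m(x),W_m(x'))$. Here $W_0=g$, and $W_{m+1}(x)$ is $\lambda^{-1}$ times the sum of independent $W_m(z)$ over the children $z$ of $x$. The Laplace functional of the Poisson process gives, by induction,

$$\mathbb Ee^{-uW_m(x)}=e^{-f(x)\psi_m^g(u)},\qquad m\ge1.$$

By bounded convergence on $J$ and $J^2$, the mean of $\int q(1-e^{-uT^mg})$ tends to the asserted limit and its variance tends to zero. $\square$

*Proof of Theorem 1.3.* In case (ii), $H(a)\to\infty$, and Lemma 4.5 applies with $c=\infty$.

In case (i), replacing $\hat f_n$ by $T^mf$ changes the left side of (1.7) by at most $u\sup|q|\,\|\mu_n-T^mf\|$. So (1.7) follows from Lemmas 4.1(ii) and 4.6, since $\psi_m\to\psi$. With $q=1$, the same comparison gives

$$|\Lambda(\psi(u))-\Lambda(\psi_m(u))|\le\lambda u\delta_m.$$

Divide by $\lambda u$ and let $u\to0$. As $\psi_m'(0)=1$, we get $|\psi'(0)-1|\le\delta_m$ for all $m$. Thus $\mathbb ES(t)=t$.

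Next, $\psi_m(u)\le\lambda\ell$ as soon as $u\lambda^{-m}\le\lambda\ell$. So $\psi(\infty)$ is a positive finite fixed point of $\Lambda$, that is,

$$\psi(\infty)=\lambda\ell.\tag{4.6}$$

It remains to treat $D_n=\int(f-\hat f_n)^+$. The set $B_\delta=\{\delta\le f\le1/\delta\}$ has finite length. Restricting to $B_\delta$ changes both this integral and its asserted limit by at most $\int_{B_\delta^c}f$, which tends to zero with $\delta$. On $[\delta,1/\delta]\times[0,\infty]$, the function $(t,w)\mapsto(t-w)^+$ is a uniform limit of polynomials in $t$ and $e^{-w}$. The convergence of $D_n$ therefore follows from (1.7) with $q=f^j1_{B_\delta}$, $j\ge0$.

The limit is less than one because $\mathbb ES(t)=t$. It is positive because $\mathbb P(S(t)=0)=e^{-t\lambda\ell}>0$. $\square$

*Proof of Theorem 1.4.* For the lower bound we may assume $\lambda>1$. If $f$ is bounded, then (1.7) gives

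$$|C_n|\ge\int\big(1-e^{-u\hat f_n}\big)\to\int\big(1-e^{-f\psi(u)}\big).$$

By (4.6) and (1.6), the last integral tends to $\ell$ as $u\to\infty$.

For general $f$, keep only the observations with $f(X_i)\le M$. They generate a subset of $C_n$. Let $p=\mathbb P(f(X)\le M)$, with $M$ so large that $\lambda p>1$. Given their number $N$, these observations are a sample from the bounded density $f1_{\{f\le M\}}/p$, and $Na\to\lambda p$ almost surely. Hence $|C_n|\ge\ell_M-o_{\mathbb P}(1)$, where $\ell_M$ is the positive root of

$$s=\int_{\{f\le M\}}\big(1-e^{-\lambda sf}\big).$$

If $0<s<\ell$, the right side exceeds $s$ for large $M$, so that $\ell_M>s$. This proves the lower bound.

For the upper bound, let $J=[-R,R]$ and $\varepsilon_R=\mathbb P(|X|>R-1)$. By (A), $\varepsilon_R=o(1/R)$ and $\max_i|X_i|=o_{\mathbb P}(n)$. So $aC_n\subset[-1,1]$ with probability tending to one. On that event, $C_n=\bigcup_i(X_i+aC_n)$ implies

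$$|C_n\setminus J|\le\lambda_nF_n(|x|>R-1)\,|C_n|.$$

Use this first with a fixed $R_0$ such that $\lambda\varepsilon_{R_0}<1/2$. It gives $\mathbb P(|C_n|\le4R_0)\to1$. For every $R$ it then gives

$$|C_n\setminus J|\le4R_0\lambda\varepsilon_R+o_{\mathbb P}(1).$$

Let $g=1_J/(2R)$. Iterating the set equation $m$ times, we find

$$|C_n|\le|\{T^mg>0\}|+\lambda_n^m|C_n\setminus J|.$$

The nonzero values of $T^mg$ are at least $\lambda_n^{-m}/(2R)$. So for $u>0$,

$$|\{T^mg>0\}|\le\Big(1-e^{-u\lambda_n^{-m}/(2R)}\Big)^{-1}\int\big(1-e^{-uT^mg}\big).$$

By Lemma 4.6, the integral tends to $\lambda^{-1}\Lambda(\psi_m^g(u))$. This is at most $\lambda^{-1}\Lambda^{\circ m}(2\lambda R)$, because $\psi_1^g\le2\lambda R$. Since $u$ may be arbitrarily large,

$$|C_n|\le\lambda^{-1}\Lambda^{\circ m}(2\lambda R)+4R_0\lambda^{m+1}\varepsilon_R+o_{\mathbb P}(1).$$

Take $R=(1+\lambda)^m$ and let $m\to\infty$. The second term tends to zero. Since $\Lambda(s)\le s/(1+\lambda)^2+\text{const}$, the numbers $\Lambda^{\circ\lceil m/2\rceil}(2\lambda R)$ stay bounded. After the remaining $\lfloor m/2\rfloor$ iterations, the first term therefore has upper limit at most $\ell$. $\square$

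*Proof of Theorem 2.1.* First let $\theta=\mathbb EX$. By equivariance we may assume $\mathbb EX=0$. Under (B), $f$ is bounded, so $\mathbb E\|\hat f_n\|_2^2=O(1)$ by Lemma 4.2. Put $\chi(t)=\varphi_{\mu_n}(at)$ and

$$Z_j(t)=e^{\mathrm itX_j}\chi(t)-\varphi_f(t).$$

The fixed point equation says that $\varphi_{\mu_n}-\varphi_f=n^{-1}\sum_jZ_j$. By Plancherel's identity and the boundedness of $f$,

$$\text{MISE}=\frac{\mathbb E\|\hat f_n\|_2^2}{na}+O\Big(\frac1n\Big)+\frac{n-1}{2\pi n}\int\mathbb EZ_1\overline{Z_2}\,dt.\tag{4.7}$$

Let $\tilde\chi$ be defined like $\chi$, with $X_1$ and $X_2$ replaced by zero. We claim that

$$\int\mathbb EZ_1\overline{Z_2}\,dt=\int|\varphi_f|^2\,\mathbb E|\tilde\chi-1|^2dt+O(1/n).\tag{4.8}$$

Write $Y=\sum c_jX_j$ with $c_j=\sum_ka^k1_{\{I_k=j\}}$, and let $Y'=\sum c_j'X_j$ be built from an independent copy of $(I_k)$. Then $\mathbb EZ_1\overline{Z_2}$ is the mean of

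$$\mathbb E\Big[\big(e^{\mathrm it(X_1+aY)}-\varphi_f(t)\big)\big(e^{-\mathrm it(X_2+aY')}-\overline{\varphi_f(t)}\big)\,\Big|\,c,c'\Big].$$

If $X_1$ and $X_2$ are deleted from $Y$ and $Y'$, the mean becomes the integrand on the right of (4.8). The deletion changes the conditional expectation by at most $2a|t|s\,\mathbb E|X|$, where $s=c_1+c_2+c_1'+c_2'$.

Both before and after the deletion, the conditional expectation is a sum of four terms bounded by $|\varphi_f(u_1t)\varphi_f(u_2t)|$, with $u_1,u_2\in[1/2,3/2]$. By (4.1) and (B), their integrals over $|t|>\tau$ are $O(\tau^{-4})$. The integrated change is thus $O(as\tau^2+\tau^{-4})$ for every $\tau>0$, hence $O((as)^{2/3})$. Since $\mathbb Es^{2/3}\le4n^{-1}\sum_ka^{2k/3}$, (4.8) follows.

As a function of each $X_j$, $\tilde\chi(t)$ is Lipschitz with constant $a|t|\,\mathbb Ec_j\le3a|t|/(2n)$. By the Efron–Stein inequality, $\operatorname{Var}\tilde\chi(t)=O(a^2t^2/n)$.

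Furthermore, $\mathbb E\tilde\chi(t)=\mathbb Ee^{\mathrm iat\tilde Y}$, where $\tilde Y=\sum_{j\ge3}c_jX_j$ is centered and $\mathbb E(\tilde Y-X_{I_0})^2\to0$. As $X_{I_0}$ has density $f$, the variables $\tilde Y^2$ are uniformly integrable. Hence $a^{-2}(1-\mathbb E\tilde\chi(t))$ tends to $\frac12t^2\operatorname{Var}X$, and it is bounded by a constant times $t^2$. By dominated convergence, the last term of (4.7) equals

$$\frac{a^4}4(\operatorname{Var}X)^2\int(f'')^2+o(a^4)+O(1/n).$$

In particular $\text{MISE}\to0$, so $\mathbb E\|\hat f_n\|_2^2\to\int f^2$. Now (4.7) gives (2.1).

Taking $\theta=\bar X$ shifts the estimator by $a\bar X/(1-a)$. This changes its $L^2$ distance from $f$ by at most $\frac32a|\bar X|\,\|f'\|_2$. The square root of the MISE therefore changes by $O(an^{-1/2})=o((na)^{-1/2})$. $\square$

## 5. Conclusions

Carried to its limit, kernel adjustment produces a self-similar measure built from the data alone. For smooth densities with finite variance, its centered version is to first order as accurate as the estimator which uses the true density as kernel. For general densities with finite mean, the classical bandwidth conditions must be supplemented by the entropy condition in (1.4). That condition reflects a branching process, which also determines the length of the support when $na$ has a finite limit. We have treated one nonrandom bandwidth on the real line. The local bandwidths of Benson et al. (2020) are not covered, and we have not determined the exact limiting error in (1.5) for $0<c<\infty$.
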